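# The Maximal Fisher Information for a Gaussian Mean under Approximate Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalinin and Steinberger proved that, for $\epsilon\le1.04$, randomized response on the sign of $X-\theta$ retains more Fisher information about the mean of $X\sim N(\theta,1)$ than any other $\epsilon$-locally private mechanism, or at least as much. We solve the same maximization over the larger class of $(\epsilon,\delta)$-locally private mechanisms. For $\epsilon\le\log3$ and every $\delta\in[0,1]$, the maximum is $\delta+(1-\delta)\frac2\pi\tanh^2(\epsilon/2)$. The reduction to staircase mechanisms used for $\delta=0$ does not apply. We replace it by an explicit measure on pairs of inputs that certifies optimality for all $\delta$ at once. A two-stage estimator attains the resulting variance bound. We also extend the formula to a class of models with symmetric score, and we find the sharp asymptotics of the information loss as $\epsilon\to\infty$, uniformly in $\delta$.

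## 1 Introduction

Suppose that $n$ agents hold independent observations $X_1,\dots,X_n$ from $P_\theta=N(\theta,1)$, and write $\mathcal P=\{P_\theta:\theta\in\mathbb R\}$. Agent $i$ publishes only a message $Z_i\sim Q(\cdot|X_i)$, where $Q$ is a Markov kernel with an arbitrary output space. The kernel is $(\epsilon,\delta)$-locally differentially private if
$$Q(G|x)\le e^\epsilon Q(G|x')+\delta\tag{1}$$
for all inputs $x,x'$ and all events $G$. Let $\mathcal Q_{\epsilon,\delta}$ be the class of these kernels. The case $\delta=0$ is called pure privacy. Throughout, $\epsilon>0$ and
$$\gamma=e^\epsilon,\qquad t=\frac{\gamma-1}{\gamma+1}=\tanh(\epsilon/2).$$
The standard normal density and distribution function are $\phi$ and $\Phi$.

If a model is differentiable in quadratic mean with score $S$, then so is its image under any Markov kernel, with score $\mathbb E[S|Z]$ (Le Cam and Yang, 1988). In our model $S=X-\theta$, and the Fisher information in one message is
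$$I_\theta(Q\mathcal P)=\mathbb E\big[\mathbb E[S|Z]^2\big]=\mathbb E S^2-\mathbb E\big(S-\mathbb E[S|Z]\big)^2.\tag{2}$$
The best attainable asymptotic variance is therefore governed by
$$I^*(\epsilon,\delta)=\sup_{Q\in\mathcal Q_{\epsilon,\delta}}I_\theta(Q\mathcal P),$$
which does not depend on $\theta$.

The sign mechanism $Q^{\rm sgn}_{\theta,\epsilon}$ reports $\operatorname{sgn}(x-\theta)$ with probability $(1+t)/2$ and the opposite sign otherwise. Kalinin and Steinberger (2025, Theorem 1) proved that it is optimal when $\delta=0$ and $\epsilon\le1.04$, with information $\frac2\pi t^2$.

For general $\delta$, define the **reveal-or-sign mechanism** $Q^*_{\theta,\epsilon,\delta}$ by
$$Z=\begin{cases}(\text{reveal},\,x)&\text{with probability }\delta,\\ (\text{sign},\,Y),\quad Y\sim Q^{\rm sgn}_{\theta,\epsilon}(\cdot|x),&\text{with probability }1-\delta.\end{cases}$$
It satisfies (1), because the second branch is purely private and the first has probability $\delta$. Our main result is that it is optimal.

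**Theorem 1.** *Let $\epsilon\le\log3=1.0986\ldots$ and $\delta\in[0,1]$. For every $\theta\in\mathbb R$ and every $Q\in\mathcal Q_{\epsilon,\delta}$,*
$$I_\theta(Q\mathcal P)\le I_\theta(Q^*_{\theta,\epsilon,\delta}\mathcal P)=\delta+(1-\delta)\,\frac2\pi\left(\frac{e^\epsilon-1}{e^\epsilon+1}\right)^2.$$

The case $\delta=0$ contains the theorem of Kalinin and Steinberger. The case $\delta>0$ cannot be deduced from it by splitting $Q$ into a purely private part and a remainder of mass $\delta$. For example, divide the inputs into $k$ classes and report a uniformly chosen wrong class. This mechanism is $(0,\frac1{k-1})$-private. Each of its outputs is impossible under some input, so it has no purely private mixture component at all. Our proof, given in Section 2.1, therefore keeps track of how the allowance $\delta$ is spent on each pair of inputs.

The optimal mechanism depends on $\theta$. We deal with this by a two-stage scheme, following Steinberger (2024) and Kalinin and Steinberger (2025). Put $n_1=\lceil\sqrt n\rceil$ and $I^*=I^*(\epsilon,\delta)$.

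1. Agents $1,\dots,n_1$ use $Q^{\rm sgn}_{0,\epsilon}$. Let $\bar Z$ be the mean of their messages. Clip $\frac12+\frac{\bar Z}{2t}$ to $[\frac1n,1-\frac1n]$, and apply $\Phi^{-1}$ to obtain $\tilde\theta$.
2. The other agents use $Q^*_{\tilde\theta,\epsilon,\delta}$. Set $W_i=X_i-\tilde\theta$ if $X_i$ is revealed, and $W_i=t\sqrt{2/\pi}\,Y_i$ otherwise. The estimator is
$$\hat\theta_n=\tilde\theta+\frac1{(n-n_1)I^*}\sum_{i>n_1}W_i.$$

A protocol is *sequentially interactive* if each agent sends one message, using a kernel in $\mathcal Q_{\epsilon,\delta}$ that may depend on the earlier messages. The next result is proved in Appendix A.1.

**Theorem 2.** *Let $\epsilon\le\log3$ and $\delta\in[0,1]$.*

*(i) For every sequentially interactive protocol, every estimator $T_n$, every $\theta_0$ and every $h>0$,*
$$\sup_{|\theta-\theta_0|\le h}\mathbb E_\theta(T_n-\theta)^2\ge\frac1{nI^*+\pi^2/h^2}.$$

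*(ii) Along every bounded sequence of true parameters $\theta_n$, we have $n\,\mathbb E_{\theta_n}(\hat\theta_n-\theta_n)^2\to1/I^*$, and $\sqrt n(\hat\theta_n-\theta_n)\to N(0,1/I^*)$ in distribution. In particular, $\hat\theta_n$ is regular and efficient.*

Section 2.2 treats large $\epsilon$, and Section 2.3 treats other models. Section 2.4 shows that it is not optimal to use only the sign under some other relaxations of privacy, such as Gaussian differential privacy.

### 1.1 Related Literature

The closest work is Kalinin and Steinberger (2025). They discretize the model as in Steinberger (2024), pass to the staircase linear program of Kairouz et al. (2016), and exhibit a dual vector. Up to scaling, the function $x^2-b(x)$ in our proof is the continuum limit of that vector. What we add is a measure on pairs whose first marginal has density $b$.

Several other recent results concern pure privacy. Amorino and Gloter (2025, 2026) develop staircase mechanisms on continuous sample spaces. They obtain the leading term of the maximal Fisher information as $\epsilon\to0$, and mechanisms that recover all the information as $\epsilon\to\infty$. For binary testing on finite alphabets, Ghazi et al. (2026) obtain optimal mechanisms by applying randomized response to blocks that are contiguous in the likelihood ratio. Park et al. (2026) solve unbiased estimation of a bounded mean at high privacy, using a continuous dual inspired by capacity-constrained transport. Our contribution is the case $\delta>0$. The gain from $1.04$ to $\log3$ at $\delta=0$ is incidental.

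For two possible inputs, the optimal $(\epsilon,\delta)$-private mechanism reveals the input with probability $\delta$ and otherwise applies randomized response (Kairouz et al., 2015, 2016). Our mechanism is modelled on that one. For larger input spaces, Bun et al. (2018) convert approximate protocols with small $\delta$ into pure ones, but lose a constant factor in $\epsilon$.

Contraction inequalities give upper bounds for every $\delta$. Asoodeh et al. (2021) obtain the factor $1-(1-\delta)e^{-\epsilon}$. Combining the two-input result with the reduction of Ordentlich and Polyanskiy (2022) improves this to $\delta+(1-\delta)t^2$. These bounds do not use the shape of the model, and they miss the factor $2/\pi$.

## 2 Proof of main results

### 2.1 Proof of Theorem 1

Put $c=\mathbb E|S|=\sqrt{2/\pi}$. Under $Q^*_{\theta,\epsilon,\delta}$, the conditional mean $\mathbb E[S|Z]$ equals $S$ on the first branch and $ctY$ on the second. Its information is thus $\delta+(1-\delta)c^2t^2$, as stated. It remains to prove the upper bound. Note that $\epsilon\le\log3$ means $t\le\frac12$ and $\gamma\le3$.

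#### 2.1.1 A dual bound on pairs of inputs

For a measure $\Lambda$ on $\mathbb R^2$, write $\Lambda_1,\Lambda_2$ for its marginals.

**Lemma 1.** *Let $U$ be a square integrable function of $X$, with law $L$. Let $\Gamma\ll L\otimes L$ be a finite measure with $\Gamma_1(du)=b(u)L(du)$. Suppose that for every $a\in\mathbb R$ there is a measure $0\le\Lambda\le\Gamma$ with*
$$\Lambda_1(du)-\gamma\Lambda_2(du)\ge\big(b(u)-(u-a)^2\big)L(du).\tag{3}$$
*Then, for every $\delta\in[0,1]$ and every $Q\in\mathcal Q_{\epsilon,\delta}$,*
$$\mathbb E\big(U-\mathbb E[U|Z]\big)^2\ge(1-\delta)\,\mathbb E\,b(U).$$

*Proof.* Let $q\ge0$ be bounded and measurable, and let $a\in\mathbb R$. By (3),
$$\begin{aligned}\int\min\{q(u),\gamma q(u')\}\,d\Gamma&\le\int q(u)\,d(\Gamma-\Lambda)+\gamma\int q(u')\,d\Lambda\\&\le\mathbb E\big[q(U)(U-a)^2\big].\end{aligned}\tag{4}$$
Let $T$ be a function of $Z$ with finitely many values $a_j$, and put $q_j(u)=\mathbb P(T=a_j|U=u)$.

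For any set $J$ of indices, $\sum_{j\in J}q_j$ lies $L$-almost everywhere between the infimum and the supremum over $x$ of $Q(T\in\{a_j:j\in J\}|x)$. Hence (1) gives $\sum_j(q_j(u)-\gamma q_j(u'))_+\le\delta$ for almost all $(u,u')$. Equivalently,
$$\sum_j\min\{q_j(u),\gamma q_j(u')\}\ge1-\delta.$$
Apply (4) to each pair $(q_j,a_j)$ and sum. This yields $\mathbb E(U-T)^2\ge(1-\delta)\Gamma(\mathbb R^2)$. Functions $T$ of this kind approximate $\mathbb E[U|Z]$ in $L^2$, which proves the lemma. ∎

One may read $\Gamma$ as a capacity and $\Lambda$ as a flow. The flow may depend on $a$, but a single capacity must serve all $a$.

#### 2.1.2 Construction of the capacity

We take $U=S/c$, which is symmetric, and let $\mu$ be the law of $|U|$. With Section 2.3 in mind, we assume for now only that $t\le\frac12$ and that $\mu$ is a probability measure on $(0,\infty)$ with mean $1$, finite variance, and $\mu((0,u])\le\kappa u$ for all $u>0$. The last property implies
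$$\int(p-qx)_+\,\mu(dx)\le\frac{\kappa p^2}{2q}\qquad(p\ge0,\ q>0).\tag{5}$$

Set
$$C=2t(1-t),\qquad b(x)=(x-t)^2+Cx=x^2-2t^2x+t^2.$$
Then $\int b\,d\mu=\mathbb EU^2-t^2$. We will often use the identities
$$\gamma(1-t)=1+t,\qquad\gamma C=2t(1+t),\qquad(\gamma-1)C=4t^2.$$

Fix a cut point $x_0>\frac12$ such that $N=(0,x_0]$ and $F=(x_0,\infty)$ both have positive mass. Define
$$\begin{aligned}&m=\mu(N),&&r=\int_Nx\,d\mu,&&v=r-tm,\\&\bar m=\mu(F),&&\bar r=\int_Fx\,d\mu,&&\bar v=\bar r-t\bar m>0,\end{aligned}$$
and
$$\alpha=\int(x-\tfrac12)_+\,d\mu,\qquad\alpha_-=\int(\tfrac12-x)_+\,d\mu=\alpha-\tfrac12,\qquad\alpha_0=\int_N(x-\tfrac12)_+\,d\mu.$$
The three functions
$$K(y)=\frac{(y-\frac12)_+}\alpha,\qquad g_1(y)=y-rK(y),\qquad g_2(y)=\frac{y+t}\gamma-vK(y)$$
have $\mu$-integrals $1$, $\bar r$ and $\bar v$. The capacity density is
$$w(x,y)=\begin{cases}b(x)K(y),&x\in N,\\[2pt] Cx\,g_1(y)/\bar r+(x-t)^2g_2(y)/\bar v,&x\in F.\end{cases}\tag{6}$$
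In both cases $\int w(x,y)\,\mu(dy)=b(x)$.

We need the following conditions.

- **(A1)** $tm\le r<\alpha$ and $\gamma(r-tm/2)\le\alpha$.
- **(A2)** $\kappa(\gamma-1)\le3$ and $2\gamma\alpha_-\le1$.
- **(A3)** The number $\xi=\gamma^2\alpha_-\alpha_0/\alpha$ satisfies $\xi\le2\alpha-(1+t)m$ and $\xi\le\alpha-\gamma\alpha_-$.
- **(A4)** $g_2\ge\vartheta g_1$, where
$$\vartheta=\frac{Cx_0\bar v}{(x_0-t)^2}\Big(\frac1\omega-\frac1{\bar r}\Big),\qquad\omega=\min\{x_0\bar m,\ \bar r-\bar m/2\}.$$
- **(A5)** For every $a\ge t$,
$$\int_N\big(a^2-t^2-2(a-t^2)x\big)_+\,d\mu\le m(a-t)^2.$$

The last inequality in (A1) can be rewritten as
$$\alpha/\gamma-v\ge tm/2.\tag{7}$$
Since $\alpha K(y)\le y$, condition (A1) makes $g_1$, $g_2$ and $w$ nonnegative.

**Lemma 2.** *In the Gaussian model, (A1)–(A5) hold for all $0<t\le\frac12$, with $\kappa=2/\pi$ and $x_0=1.15$.*

*Proof.* The density of $\mu$ is $\frac2\pi e^{-x^2/\pi}$. Thus
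$$\bar m=2\Phi(-cx_0),\qquad\bar r=e^{-x_0^2/\pi},\qquad\alpha=e^{-1/(4\pi)}-\Phi(-c/2),\qquad\alpha_0=r-m/2+\alpha_-.$$
To four decimals, the values are:

| $\kappa$ | $m$ | $\bar m$ | $r$ | $\bar r$ | $\alpha$ | $\alpha_-$ | $\alpha_0$ |
|---|---|---|---|---|---|---|---|
| 0.6366 | 0.6412 | 0.3588 | 0.3436 | 0.6564 | 0.5785 | 0.0785 | 0.1015 |

*(A1).* The first two inequalities can be read from the table. The logarithmic derivative in $t$ of $\gamma(r-tm/2)$ is
$$\frac2{1-t^2}-\frac m{2r-tm}>2-1.76>0.$$
So this quantity is largest at $t=\frac12$, where it is below $0.551<\alpha$.

*(A2) and (A3).* We have $\kappa(\gamma-1)<1.28$, $2\gamma\alpha_-<0.48$ and $\xi<0.125$. The two upper bounds required in (A3) exceed $0.19$ and $0.34$.

*(A4).* Here $\omega=x_0\bar m$. We use the three estimates
$$x_0\Big(\frac1\omega-\frac1{\bar r}\Big)<1.036,\qquad\frac{1-t}{x_0-t}\le\frac1{x_0}<0.870,\qquad\frac{\bar v}{x_0-t}=\bar m+\frac{\bar r-x_0\bar m}{x_0-t}<0.735.$$
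Multiplying them gives $\vartheta<4t/3$.

The function $g_2-\frac{4t}3g_1$ is piecewise linear, with one kink at $\frac12$. It is positive at $0$. At $\frac12$ it equals $(\frac12+t)/\gamma-\frac{2t}3\ge0$. By (7), its slope beyond $\frac12$ is at least
$$t\Big(\frac m{2\alpha}-\frac43\Big(1-\frac r\alpha\Big)\Big)>t\,(0.553-0.543)>0.$$
It is therefore nonnegative.

*(A5).* By (5), the integral is at most
$$\kappa(a-t)^2\,\frac{(a+t)^2}{4(a-t^2)}.\tag{8}$$
The function $(a+t)^2-4(a-t^2)$ is convex in $a$, and it is nonpositive at $a=t$ and at $a=\frac52$. Since $\kappa<m$, this settles $t\le a\le\frac52$.

For $a\ge\frac52$ and $x\in N$, we have $a+t-2x\ge0$, and the integrand is at most $(a-t)(a+t-2x)$. The integral of this bound over $N$ is $m(a-t)^2-2(a-t)v$, and $v\ge0$. ∎

#### 2.1.3 Construction of the flows

Let $\Gamma$ put mass $\frac12w(x,y)\mu(dx)\mu(dy)$ at $(x,-y)$, and the same mass at $(-x,y)$. Its first marginal is $b(|u|)L(du)$. By symmetry it is enough to verify (3) for $a\ge0$.

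Write
$$A=2(a+t^2),\qquad B=2(a-t^2),\qquad\eta=t^2-a^2.$$
On the two half-lines, the density on the right of (3) is
$$d^+(x)=b(x)-(x-a)^2=\eta+Bx,\qquad d^-(y)=b(y)-(y+a)^2=\eta-Ay.$$
We need a flow $0\le f(x,y)\le w(x,y)$ from $x$ to $-y$, and a flow $0\le\tilde f(y,x)\le w(y,x)$ from $-y$ to $x$, such that
$$\int\big(f(x,y)-\gamma\tilde f(y,x)\big)\,\mu(dy)\ge d^+(x),\tag{9}$$
$$\int\big(\tilde f(y,x)-\gamma f(x,y)\big)\,\mu(dx)\ge d^-(y).\tag{10}$$
The construction differs on the two sides of $a=t$.

**Lemma 3.** *Under (A1) and (A5), such flows exist for every $a\ge t$.*

*Proof.* Put $h=a-t$ and
$$\ell(x)=(x-t)^2-(x-a)^2=2h(x-t)-h^2,$$
so that $d^+(x)=Cx+\ell(x)$. Take $\tilde f=0$ and
$$f(x,y)=\begin{cases}(d^+(x))_+K(y),&x\in N,\\ Cx\,g_1(y)/\bar r+\ell(x)_+\,g_2(y)/\bar v,&x\in F.\end{cases}$$
Since $d^+\le b$ and $\ell(x)\le(x-t)^2$, we have $0\le f\le w$. Integration in $y$ gives (9).

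By (A5),
$$\int_N(d^+)_+\,d\mu=Cr+2hv-mh^2+\int_N(-d^+)_+\,d\mu\le Cr+2hv.$$
Also, $\ell(x)_+\le2h(x-t)$ on $F$. Therefore
$$\begin{aligned}\gamma\int f(x,y)\,\mu(dx)&\le\gamma\big[(Cr+2hv)K(y)+Cg_1(y)+2hg_2(y)\big]\\&=\gamma Cy+2h(y+t)=Ay+2ht.\end{aligned}$$
As $2ht\le a^2-t^2$, this proves (10). ∎

**Lemma 4.** *Under (A1)–(A4), such flows exist for every $0\le a<t$.*

This case needs flow in both directions. It is proved in Appendix A.2.

Lemmas 1, 3 and 4 together with (2) show that, under (A1)–(A5), every $Q\in\mathcal Q_{\epsilon,\delta}$ satisfies
$$I_\theta(Q\mathcal P)\le\mathbb ES^2-(1-\delta)c^2(\mathbb EU^2-t^2)=\delta\,\mathbb ES^2+(1-\delta)c^2t^2.\tag{11}$$
In view of Lemma 2, Theorem 1 is proved. ∎

### 2.2 The low-privacy regime

Theorem 1 says that the allowance $\delta$ multiplies the smallest information loss by exactly $1-\delta$. The same holds asymptotically at the other end of the privacy scale.

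**Theorem 3.** *As $\epsilon\to\infty$, uniformly in $\delta\in[0,1)$,*
$$\frac{1-I^*(\epsilon,\delta)}{1-\delta}=(D+o(1))\,e^{-2\epsilon/3},\qquad D=\Big(\frac34\Big)^{2/3}\int(1+x^2)^{2/3}\phi(x)^{1/3}\,dx.$$

The proof, in Appendix A.3, applies Lemma 1 with a different capacity.

### 2.3 General symmetric scores

Normality entered the proof of Theorem 1 only through symmetry and Lemma 2.

**Theorem 4.** *Let a one-parameter model $\mathcal P$ be differentiable in quadratic mean at $\theta$. Suppose that its score $S$ has a symmetric law without atoms, and that $\mathbb P(|S|\le u)=O(u)$ as $u\downarrow0$. Then there is $\epsilon_0>0$, depending only on that law, such that for all $\epsilon\le\epsilon_0$ and all $\delta\in[0,1]$,*
$$\max_{Q\in\mathcal Q_{\epsilon,\delta}}I_\theta(Q\mathcal P)=\delta\,\mathbb ES^2+(1-\delta)\,t^2(\mathbb E|S|)^2.$$

The proof is in Appendix A.4. The hypotheses hold in the logistic and Cauchy location models, whose scores have the uniform and the arcsine law on $(-1,1)$.

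### 2.4 Other privacy profiles

Notions such as Gaussian differential privacy (Dong et al., 2022) impose (1) along a whole curve of pairs $(\epsilon,\delta)$. One might expect that adding the corresponding noise to the sign is again optimal at high privacy. It is not.

Consider a mechanism $Q$ that depends only on $\operatorname{sgn}(x-\theta)$. Let $\nu$ be the average of its two output laws, and write their $\nu$-densities as $1\pm V$.

**Proposition 5.** *If $|V|$ is not $\nu$-almost everywhere constant on $\{V\ne0\}$, then there is a mechanism with strictly larger Fisher information at $\theta$ that belongs to every class $\mathcal Q_{\epsilon,\delta}$ containing $Q$.*

*Proof.* Put
$$\beta=\frac{\int|V|^3d\nu}{\int|V|\,d\nu},\qquad u=|V|(\beta-V^2).$$
Then $|u|\le|V|$ and $\int u\,d\nu=0$. Moreover,
$$\int uV^2d\nu=-\int|V|(V^2-\beta)^2d\nu<0.$$

Let $Q'$ use the density $1+u$ when $|x-\theta|\le h$, and agree with $Q$ elsewhere. This density lies pointwise between $p=1+V$ and $p'=1-V$. For every $\gamma\ge1$, both $(1+u-\gamma p')_+$ and $(p-\gamma(1+u))_+$ are therefore at most $(p-\gamma p')_+$. The same holds with $p$ and $p'$ exchanged. This proves the privacy claim.

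Under $Q$ we have $\mathbb E[S|Z]=cV(Z)$. The quantity $\mathbb E[2cSV(Z)-c^2V(Z)^2]$ is thus equal to the information under $Q$, and it is a lower bound for the information under $Q'$. Passing from $Q$ to $Q'$ changes it by
$$-c^2\,\mathbb P(|S|\le h)\int uV^2d\nu+O(h^2),$$
which is positive for small $h$. ∎

The proposition applies to the sign perturbed by Gaussian or Laplace noise of any scale.

## 3 Discussion

We have determined the maximal Fisher information, and with it the efficient variance, for every $\delta$ and all $\epsilon\le\log3$. The optimal mechanism discloses a raw observation with probability $\delta$. Whether or not one would deploy it, Theorem 1 measures exactly what the relaxation can gain: $\delta(1-\frac2\pi t^2)$ units of information per agent.

Some restriction on $\epsilon$ is necessary. Ternary randomized response with cut points $\theta\pm u$ has information
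$$\frac{2(\gamma-1)^2\phi(u)^2}{(\gamma+2)\big(1+(\gamma-1)\Phi(-u)\big)}.$$
At $\gamma=8$ and $u=0.4$ this exceeds $0.389$, whereas $\frac2\pi t^2<0.386$. The formula of Theorem 1 therefore fails at $\epsilon=\log8$ for every $\delta<1$. We do not claim that $\log3$ is the exact threshold.

It is natural to ask whether
$$I^*(\epsilon,\delta)=\delta+(1-\delta)I^*(\epsilon,0)$$
holds in the Gaussian model for every $\epsilon$. We have proved this for $\epsilon\le\log3$, and to first order in the information loss as $\epsilon\to\infty$. Exact equality for $\epsilon>\log3$ is left open.

## A Appendix

### A.1 Proof of Theorem 2

#### A.1.1 Lower bound

Relative to its law at $\theta=0$, the transcript $Z_{1:n}$ has density
$$\mathbb E_0\Big[\exp\Big(\theta\sum_iX_i-n\theta^2/2\Big)\,\Big|\,Z_{1:n}\Big].$$
This is almost surely smooth in $\theta$, and the score is $\sum_i\mathbb E_\theta[X_i-\theta|Z_{1:n}]$.

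Given $Z_{1:i}$, the later messages are independent of $X_i$. The $i$th summand is therefore $\mathbb E_\theta[X_i-\theta|Z_{1:i}]$. Since $X_i$ is independent of $Z_{1:i-1}$, these summands are martingale differences. By Theorem 1, their conditional variances are at most $I^*$. The transcript thus has Fisher information at most $nI^*$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk from below by the reciprocal of the sum of the prior information and the average model information. The prior with density $h^{-1}\cos^2(\pi(\theta-\theta_0)/(2h))$ on $[\theta_0-h,\theta_0+h]$ has information $\pi^2/h^2$. This gives (i).

#### A.1.2 Attainability

All bounds below are uniform for $\theta$ in a bounded set. Put $\Delta=\theta-\tilde\theta$.

The variable $\frac12+\frac{\bar Z}{2t}$ is an average of $n_1$ bounded independent variables with mean $\Phi(\theta)$. By Hoeffding's inequality, it lies in a fixed compact subinterval of $(0,1)$, except with probability exponentially small in $n_1$. On that subinterval $\Phi^{-1}$ is Lipschitz, and in all cases $|\tilde\theta|\le\sqrt{2\log n}$. Hence
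$$\mathbb E\Delta^6=O(n_1^{-3})=O(n^{-3/2}).$$

Given $\tilde\theta$, the $W_i$ are independent and identically distributed, with
$$\mathbb E[W_i|\tilde\theta]=\delta\Delta+(1-\delta)ct^2(2\Phi(\Delta)-1)=I^*\Delta+O(|\Delta|^3).$$
Their conditional variance is $I^*+O(\Delta^2)$, and their conditional third absolute moment is $O(1+|\Delta|^3)$. Consequently,
$$\hat\theta_n-\theta=\frac1{(n-n_1)I^*}\sum_{i>n_1}\big(W_i-\mathbb E[W_i|\tilde\theta]\big)+O(|\Delta|^3).$$
The remainder is $o(n^{-1/2})$ in $L^2$, which gives the convergence of the risk. The Berry–Esseen theorem, applied conditionally on $\tilde\theta$, gives the normal limit. ∎

### A.2 Proof of Lemma 4

Put $h=t-a\in(0,t]$. Then
$$A=\gamma C-2h,\qquad\eta=2th-h^2,\qquad d^+(x)=Cx-2h(x-t)-h^2,\qquad0<\eta\le A/2.$$

#### A.2.1 The flow from the negative half-line

Take
$$\tilde f(y,x)=(\eta-Ay)_+K(x).$$
This vanishes unless $y\le\frac12<x_0$. Since $d^-\le b$, it follows that $\tilde f\le w$.

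Let $\sigma=\int(\eta-Ay)_+\,d\mu$ and $\lambda=\gamma\sigma/\alpha$. We claim that
$$\sigma\le2t^2\alpha_-,\qquad\sigma\le\kappa h^2/3,\qquad\lambda\le2h.\tag{12}$$

The first bound follows from $\eta-Ay\le t^2(1-2y)$.

For the second, (5) gives $\sigma\le\frac{\kappa h^2}4\cdot\frac{(a+t)^2}{a+t^2}$. The last fraction is convex in $a$, and at $a=0$ and $a=t$ it is at most $\frac43$.

The third follows from the second, using $\alpha\ge\frac12$ and $\kappa\gamma h\le\kappa\gamma t\le\kappa(\gamma-1)\le3$.

#### A.2.2 The flow from the positive half-line

By (9), the point $x$ must send out at least $d^+(x)+\lambda(x-\frac12)_+$. We let it send
$$s(x)=d^+(x)+\max\{\lambda,-B\}\,(x-\tfrac12)_+.$$
On $[0,\frac12]$ this function is affine, with end values $\eta$ and $a-a^2$. Beyond $\frac12$ it equals $a-a^2+(B+\lambda)_+(x-\frac12)$. In particular, $s\ge0$.

We also have $s\le b$. This is clear for $x\le\frac12$. For $x>\frac12$ there are two cases.

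- If $\lambda\ge-B$, then (12) and $h\le\frac12-a$ give
$$\lambda(x-\tfrac12)\le4(\tfrac12-a)(x-\tfrac12)\le(x-a)^2=b(x)-d^+(x).$$
- If $\lambda<-B$, then $s(x)=a-a^2\le\frac14=b(\frac12)\le b(x)$.

Put
$$s_N=\int_Ns\,d\mu,\qquad s_F=\int_Fs\,d\mu,\qquad\rho(y)=\frac{(Ay-\eta)_+}\gamma-s_NK(y).$$
We prove in Section A.2.3 that
$$\rho\ge0,\qquad\int\rho\,d\mu\ge s_F,\qquad\rho\le Cg_1.\tag{13}$$
Granting this, define
$$f(x,y)=\begin{cases}s(x)K(y),&x\in N,\\ s(x)\rho(y)\big/\int\rho\,d\mu,&x\in F.\end{cases}$$
If $s_F=0$, then $s$ vanishes on $F$, and we read the second line as $0$.

Inequality (9) holds by the choice of $s$. By (13),
$$\gamma\int f(x,y)\,\mu(dx)\le\gamma\big(s_NK(y)+\rho(y)\big)=(Ay-\eta)_+,$$
which gives (10). On $N$, the bound $f\le w$ follows from $s\le b$.

It remains to check $f\le w$ on $F$. There $s$ is a nonnegative combination of $1$ and $x-\frac12$, so
$$\frac{s(x)}{s_F}\le\max\Big\{\frac1{\bar m},\ \frac{x-\frac12}{\bar r-\bar m/2}\Big\}\le\frac x\omega.$$
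By (13), $f(x,y)\le Cx\,g_1(y)/\omega$. Since $(x-t)^2/x$ increases on $F$, condition (A4) yields
$$Cx\Big(\frac1\omega-\frac1{\bar r}\Big)g_1(y)\le\frac{(x-t)^2g_2(y)}{\bar v}.$$
Comparing with (6), we obtain $f\le w$.

#### A.2.3 Verification of (13)

**Nonnegativity.** Since $(Ay-\eta)_+\ge A\alpha K(y)$, it suffices to show $\gamma s_N\le A\alpha$. The first bound in (12) gives $\gamma\lambda\alpha_0\le2t^2\xi$.

Suppose first that $a\ge t^2$. Then $B\ge0$, $2h\le C$, and
$$s_N=Cr-2hv-mh^2+\lambda\alpha_0.$$
By (7) we have $\alpha-\gamma v\ge0$. Hence
$$\begin{aligned}A\alpha-\gamma s_N&\ge\gamma C(\alpha-r)-2h(\alpha-\gamma v)-2t^2\xi\\&\ge C\big((\gamma-1)\alpha-\gamma tm\big)-2t^2\xi\\&=2t^2\big(2\alpha-(1+t)m-\xi\big),\end{aligned}$$
which is nonnegative by (A3).

Suppose next that $a<t^2$. Then
$$s(x)\le a+2(t^2-a)(\tfrac12-x)_++\lambda(x-\tfrac12)_+,$$
and so
$$A\alpha-\gamma s_N\ge2(a+t^2)\alpha-\gamma am-2\gamma(t^2-a)\alpha_--2t^2\xi.$$
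The right side is affine in $a$. At $a=0$ it equals $2t^2(\alpha-\gamma\alpha_--\xi)$. At $a=t^2$ it equals $2t^2(2\alpha-\gamma m/2-\xi)$. Both values are nonnegative by (A3), because $\gamma/2\le1+t$.

**Total mass.** We have $\int(Ay-\eta)_+\,d\mu=A-\eta+\sigma$. We must therefore show that
$$\gamma\int s\,d\mu\le A-\eta+\sigma.$$

If $\lambda\ge-B$, then $\int s\,d\mu=B+\eta+\gamma\sigma$. Direct calculation gives
$$A-\eta=\gamma C-2h(1+t)+h^2,\qquad B+\eta=C-2h(1-t)-h^2.$$
It follows that
$$A-\eta+\sigma-\gamma\int s\,d\mu=(\gamma+1)\big(h^2-(\gamma-1)\sigma\big),$$
which is nonnegative by (12) and (A2).

If $\lambda<-B$, then $a<t^2$ and $\int s\,d\mu=a-a^2+2(t^2-a)\alpha_-$. Using $\gamma\le3$ and (A2),
$$\gamma\int s\,d\mu\le3a+(t^2-a)\le2a+t^2+a^2=A-\eta.$$

**Domination.** Since $s\ge d^+$, we have $s_N\ge Cr-2hv-mh^2$. Also $(Ay-\eta)_+\le(\gamma C-2h)y$ and $y\ge\alpha K(y)$. Therefore
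$$\rho(y)\le Cg_1(y)-2h\Big(\frac\alpha\gamma-v-\frac{mh}2\Big)K(y)\le Cg_1(y),$$
by (7) and $h\le t$. This completes the proof. ∎

### A.3 Proof of Theorem 3

Take $\theta=0$ and put
$$\psi(x)=\Big(\frac{3(1+x^2)}{4\phi(x)}\Big)^{2/3},$$
so that $D=\int\psi\phi\,dx$. None of the error terms below depends on $\delta$.

**Lower bound on the loss.** Fix $M>0$ and $\zeta\in(0,1)$. Set
$$b(x)=\zeta\gamma^{-2/3}\psi(x)\mathbf 1_{\{|x|\le M\}},\qquad h=\max\sqrt b.$$
Then $h\to0$. We apply Lemma 1 with $U=X$ and
$$\Gamma(dx,dy)=b(x)\,\frac{(|y-x|-2h)_+^2}{H(x)}\,\phi(x)\phi(y)\,dx\,dy,$$
where $H(x)=\int(|y-x|-2h)_+^2\phi(y)\,dy$. Note that $H(x)\to1+x^2$ uniformly on compact sets.

Given $a$, obtain $\Lambda$ from $\Gamma$ by replacing $b(x)$ with $s(x)=(b(x)-(x-a)^2)_+$. Its first marginal has density $s\phi$. Whenever $s(x)>0$, we have $|x-a|\le h$, and hence
$$(|y-x|-2h)_+^2\le(|y-a|-h)_+^2\le\big((y-a)^2-b(y)\big)_+.$$
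Condition (3) thus holds as soon as $\gamma\int s\phi/H\,dx\le1$.

For large $\epsilon$, this integral vanishes unless $|a|\le M+1$. For such $a$, we use uniform continuity and the identity $\int(p-x^2)_+dx=\frac43p^{3/2}$. They give, uniformly in $a$,
$$\gamma\int\frac{s\phi}H\,dx\le(1+o(1))\,\frac43\,\zeta^{3/2}\,\frac{\psi(a)^{3/2}\phi(a)}{1+a^2}=\zeta^{3/2}+o(1).$$
Lemma 1 therefore applies for all large $\epsilon$, and it yields
$$1-I^*(\epsilon,\delta)\ge(1-\delta)\,\zeta\gamma^{-2/3}\int_{-M}^M\psi\phi\,dx.$$
After letting $\epsilon\to\infty$, let $\zeta\uparrow1$ and $M\to\infty$.

**Upper bound on the loss.** Mixing a pure mechanism with a revealing branch of probability $\delta$ multiplies its loss by $1-\delta$. It is thus enough to construct a pure mechanism. We use the companding calculation of Bennett (1948).

Fix $\zeta>0$ and put
$$\ell(x)=\frac1{2\sqrt{\psi(x)}}+\frac\zeta{(1+x^2)^2}.$$
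Divide $[-\epsilon,\epsilon]$ into $k=\lceil\gamma^{1/3}\int_{-\epsilon}^\epsilon\ell\,\rceil$ intervals of equal $\ell$-mass, with midpoints $a_j$. Assign inputs outside $[-\epsilon,\epsilon]$ to the nearest interval. Report the correct midpoint with probability $\gamma/(\gamma+k-1)$, and each other midpoint with probability $1/(\gamma+k-1)$.

The intervals have length $O(\epsilon^4\gamma^{-1/3})$. On $[-\epsilon,\epsilon]$, the logarithmic derivatives of $\ell$, $\phi$ and $1+x^2$ are $O(\epsilon)$. Each of these functions therefore varies by a factor $1+o(1)$ on every interval, uniformly. In particular, the $j$th length is $(1+o(1))\gamma^{-1/3}/\ell(a_j)$.

The loss is at most $\mathbb E(X-Z)^2$, which we split in two parts.

- Correct reports contribute at most $(1+o(1))\gamma^{-2/3}\int\phi/(12\ell^2)\,dx+O(e^{-\epsilon^2/2})$.
- Wrong reports contribute at most $\gamma^{-1}\sum_j(1+a_j^2)=(1+o(1))\gamma^{-2/3}\int(1+x^2)\ell\,dx$.

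The first integral is at most $D/3$, and the second equals $2D/3+\pi\zeta$. Letting $\zeta\downarrow0$ finishes the proof. ∎

### A.4 Proof of Theorem 4

The stated value is attained by revealing $X$ with probability $\delta$ and otherwise applying randomized response to $\operatorname{sgn}S$. For the upper bound, let $\mu$ be the law of $|S|/\mathbb E|S|$. It satisfies $\mu((0,u])\le\kappa u$ for some $\kappa$. By (11), it suffices to verify (A1)–(A5) for small $t$.

We have
$$\int_{(0,1/2]}x\,d\mu<\tfrac12\le\alpha<1.$$
Since $\mu$ has no atoms, we can choose $x_0>\frac12$ with $0<r<\alpha$. Then $m>0$ and $\bar m>0$.

At $t=0$, all inequalities in (A1)–(A3) are strict. Indeed, there $\xi\le\alpha_-<\frac12=\alpha-\alpha_-$, and $2\alpha-m=2\alpha_-+\bar m>\alpha_-$. These conditions therefore persist for small $t$.

For (A4), note that $\vartheta\to0$ as $t\to0$. Moreover,
$$g_2(y)\ge g_1(y)-(1-\gamma^{-1})y,\qquad g_1(y)\ge(1-r/\alpha)y.$$
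Hence $g_2\ge g_1/2\ge\vartheta g_1$ for small $t$.

For (A5), put $h=a-t$. If $h\le t$, the bound (8) is at most $\frac{9\kappa t}{4(1-t)}h^2$, which is at most $mh^2$ for small $t$. If $h\ge t$, the integrand is at most
$$h(h+2t-2x)_+\le h\big(h+2t-\min\{2x,3t\}\big).$$
By dominated convergence, $t^{-1}\int_N\min\{2x,3t\}\,d\mu\to3m$ as $t\to0$. For small $t$, the integral in (A5) is therefore at most $mh^2$, uniformly in $h\ge t$. ∎
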